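# The price of weak-variance bounds for the mean of a random matrix with heavy-tailed entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minsker's estimator of the mean of a $d\times d$ random matrix has operator-norm error of order $\sigma\sqrt{(t+\log d)/n}$ with probability $1-e^{-t}$, where $\sigma^2\ge\|\mathbb EY^2\|$. He asked whether the fluctuations can instead be governed by the weak variance $\sigma_*^2$. We show that any such improvement must be paid for in stability. Assume that $2\le\sigma^2/\sigma_*^2\le d$ and $C\le t\le cn$.

Among estimators that one observation can move by at most $\gamma/n$, with $\sigma\le\gamma\le\sigma\sqrt n$, the optimal error is of order $\sigma_*\sqrt{t/n}+\sigma^2/\gamma$, up to a factor $\log d$ in the second term. We also prove that an estimator with error $O(\sigma_*\sqrt{t/n})$ has, in some observation, a Lipschitz constant at least of order $\sigma/\sigma_*$ times that of the sample mean. This holds already for random vectors, where it is sharp at $t=\sigma^2/\sigma_*^2$. The lower bounds are unconditional.

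*Keywords:* random matrix, heavy tails, weak variance, sensitivity, minimax lower bound.

## 1. Introduction

Suppose that $Y_1,\dots,Y_n$ are independent copies of a real symmetric $d\times d$ random matrix $Y$ such that
$$\|\mathbb EY^2\|\le\sigma^2,\qquad \sup_{\|v\|_2=1}\operatorname{Var}\langle Yv,v\rangle\le\sigma_*^2 .\tag{1.1}$$
Minsker [19] showed that truncating the eigenvalues of the observations and then averaging estimates $\mathbb EY$ within $C\sigma\sqrt{(t+\log d)/n}$, with probability $1-e^{-t}$. For Gaussian data, the coefficient of $\sqrt{t/n}$ in the error of the sample mean is only $\sigma_*$. In covariance estimation this can be smaller than $\sigma$ by a factor of order $\sqrt d$. Remarks 3 and 6 of [19] leave open whether the construction can be improved accordingly.

With a suitable truncation function, Minsker's estimator has two further properties. An arbitrary change of one observation has a bounded effect on it. A small change has, up to a constant, no more effect than it has on the sample mean. We show that each property limits the possible accuracy of every estimator that has it. In particular, to be $K$ times more accurate than Minsker's estimator, one must be about $K$ times more sensitive to a single observation.

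### 1.1. Overview of the previous work

The scalar truncation method is due to Catoni [8]. Bounds whose fluctuation term involves only the weak variance were obtained by Lugosi and Mendelson for the Euclidean norm [14] and, with an additional Rademacher term, for general norms [15]. Covariance matrices under bounded kurtosis are treated in [18, 1, 21], and recent extensions appear in [4, 2]. Simple truncated means and M-estimators of a mean vector are analyzed in [9, 17].

The obstacles studied in [10, 13] concern running time. To our knowledge, it has not been shown that weak-variance bounds conflict with stability. The two measures of stability that we use are finite-sample forms of Hampel's gross-error and local-shift sensitivities [12].

Several of our tools are borrowed. Correlating an estimator with the noise in individual observations is the fingerprinting method of differential privacy [6], and identity (3.2) is its regression form [7]. Placing a hard instance on a rare event to meet a moment constraint is also familiar from that field [3]. The main new step is in Theorem 3.3, where two such identities compare the influence of a regular observation with that of a nearby outlier. The upper bound combines the recentering steps of [19], subsample-and-aggregate [20], and a coupling in the style of Marton [16].

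### 1.2. Organization of the paper

Section 2 fixes notation. Section 3 states the main results and proves the lower bounds. Section 4 applies them to averages of influence functions, covariance matrices and random vectors. Section 5 constructs an estimator that nearly matches the first lower bound, using a lemma proved in the appendix.

## 2. Preliminaries

### 2.1. Definitions and notation

We write $\|\cdot\|$ for the operator norm, which is the Euclidean norm on vectors. The nuclear norm is $\|\cdot\|_1$, and $\langle A,B\rangle=\operatorname{tr}A^TB$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout the paper,
$$r:=\sigma^2/\sigma_*^2\in[2,d],\qquad D:=\lfloor r/2\rfloor\ge r/4 .$$
Let $\mathcal P$ be the set of laws satisfying (1.1). An estimator is any Borel function of the sample. It may depend on $n,d,t,\sigma,\sigma_*$.

**Definition 2.1.** The *accuracy* $\eta_t(\widehat T)$ is the least $\eta$ such that $\Pr(\|\widehat T-\mathbb EY\|>\eta)\le e^{-t}$ for all laws in $\mathcal P$. The *gross-error sensitivity* and the *local-shift sensitivity* are
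$$\gamma(\widehat T)=n\sup\|\widehat T(y)-\widehat T(y')\|,\qquad \lambda(\widehat T)=n\sup\frac{\|\widehat T(y)-\widehat T(y')\|}{\|y_j-y_j'\|}.$$
The suprema are over all $j$ and all samples $y\ne y'$ that differ only in position $j$.

We use the same notation for the class $\mathcal V$ of laws on $\mathbb R^{d-1}$ with $\mathbb E\|X\|^2\le\sigma^2$ and $\|\operatorname{Cov}X\|\le\sigma_*^2$. The dilation $X\mapsto\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$ is an isometry that maps $\mathcal V$ into $\mathcal P$. Lower bounds for $\mathcal V$ therefore hold for $\mathcal P$ as well.

In any normed space, put $\Pi_R(x)=x\min(1,R/\|x\|)$. This map is $2$-Lipschitz, and it is $1$-Lipschitz for the Euclidean norm.

### 2.2. Tools from probability theory

Let $\psi$ be the odd function equal to $x-x^2/2$ on $[0,1]$ and to $1/2$ on $[1,\infty)$. It satisfies $\psi(x)\le\log(1+x+x^2)$ and is operator Lipschitz with an absolute constant [19, Remark 1 and Lemma A.3].

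**Fact 2.1.** Let $W_1,\dots,W_k$ be adapted symmetric $d\times d$ matrices with $\|\mathbb E_{j-1}W_j^2\|\le v^2$. For $\theta,u>0$, with probability at least $1-e^{-u}$,
$$\Big\|\sum_{j=1}^k\big(\theta^{-1}\psi(\theta W_j)-\mathbb E_{j-1}W_j\big)\Big\|\le k\theta v^2+\frac{u+\log 2d}{\theta}.$$

*Proof.* This is the argument of [19, Lemma 3.1]. For predictable $H$, Lieb's concavity theorem and Jensen's inequality give
$$\mathbb E_{j-1}\operatorname{tr}e^{H+\psi(\theta W_j)}\le e^{\theta^2v^2}\operatorname{tr}e^{H+\theta\mathbb E_{j-1}W_j}.$$
Iterate, apply Markov's inequality, and repeat with $-W_j$. ∎

**Fact 2.2.** For probability measures $P,Q$ and an event $E$,
$$Q(E)\log\big(1/P(E)\big)\le \mathrm{KL}(Q\|P)+\log2 .$$

This follows from the data processing inequality. Apply it to scalar samples from $N(\pm a,\sigma_*^2)$ with $a=\frac12\sigma_*\sqrt{t/n}$, for which the divergence is $t/2$. We recover the classical bound, valid on both $\mathcal V$ and $\mathcal P$:
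$$\eta_t(\widehat T)\ge\tfrac12\sigma_*\sqrt{t/n},\qquad 2\le t\le n.\tag{2.1}$$

**Lemma 2.1.** Let $B$ be a $D\times D'$ matrix, $D'\le D$, with independent $N(0,1/D)$ entries. Then $\Pr(\|B\|>9)\le e^{-24}$. Moreover, if a random matrix $U$ satisfies
$$\Pr\big(\|B\|\le9,\ \|U-B\|\le1/16\big)\ge1-10^{-9},$$
then $\mathbb E\|\Pi_{10}(U)-B\|^2\le1/64$.

*Proof.* By [11, Theorem II.13], $\Pr(\|B\|>2+u)\le e^{-u^2/2}$. This gives the first claim, and also $\mathbb E\|B\|^4\le4^4$. On the displayed event $\Pi_{10}(U)=U$. Off this event, $\|\Pi_{10}(U)-B\|\le10+\|B\|$. By Cauchy–Schwarz, the expectation is at most $1/256+14^2\cdot10^{-9/2}<1/64$. ∎

## 3. Main results

Our benchmark is Minsker's estimator $\widehat T_\theta=\frac1{n\theta}\sum_j\psi(\theta Y_j)$. By Fact 2.1 and the properties of $\psi$,
$$\eta_t(\widehat T_\theta)\le\theta\sigma^2+\frac{t+\log2d}{n\theta},\qquad\gamma(\widehat T_\theta)\le\frac1\theta,\qquad\lambda(\widehat T_\theta)\le C.\tag{3.1}$$
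Set $\eta_M=\sigma\sqrt{t/n}$ and $\gamma_M=\sigma\sqrt{n/t}$. For $t\ge\log2d$, the choice $\theta=1/\gamma_M$ gives accuracy at most $3\eta_M$ and gross-error sensitivity at most $\gamma_M$.

### 3.1. Bounds in terms of the gross-error sensitivity

**Theorem 3.1.** Let $t\ge24$ and $\gamma\ge\sigma$. Every estimator with $\gamma(\widehat T)\le\gamma$ satisfies, on $\mathcal P$,
$$\eta_t(\widehat T)\ge c\,\sigma^2/\gamma .$$
It suffices that the sensitivity bound hold for samples whose members all have norm at most $C_1r\gamma$, where $C_1\ge2$ is an absolute constant.

The lower bound does not decrease when $\sigma_*$ does. The next result, proved in Section 5, shows that it is nearly attained.

**Theorem 3.2.** Let $1\le t\le cn$ and $\gamma>0$. There is an estimator with $\gamma(\widehat T)\le\gamma$ such that, on $\mathcal P$,
$$\eta_t(\widehat T)\le C\Big(\sigma_*\sqrt{\frac tn}+\sigma\sqrt{\frac{\log d}n}+\frac{\sigma^2\log d}\gamma\Big).$$

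Combining the two theorems with (2.1) gives the minimax rate up to a logarithm.

**Corollary 3.1.** If $24\le t\le cn$ and $\sigma\le\gamma\le\sigma\sqrt n$, then on $\mathcal P$
$$c\Big(\sigma_*\sqrt{\frac tn}+\frac{\sigma^2}\gamma\Big)\le\inf_{\gamma(\widehat T)\le\gamma}\eta_t(\widehat T)\le C\Big(\sigma_*\sqrt{\frac tn}+\frac{\sigma^2\log d}\gamma\Big).$$

**Remark 1.** Let $\max(24,\log2d)\le t\le cn$.

1. For $\sigma\le\gamma\le\gamma_M$, (3.1) matches Theorem 3.1 with no logarithm. In this range Minsker's estimator is optimal up to a constant, whatever the weak variance.
2. For $K\ge C$, accuracy $\eta_M/K$ requires sensitivity at least $cK\gamma_M$. Conversely, if $1\le K\le\min(\sqrt r,\sqrt{t/\log d})$, accuracy $C\eta_M/K$ is attainable with sensitivity $K\gamma_M\log d$.

*Proof of Theorem 3.1.*

**Step 1: the distributions.** Let $B$ be a $D\times D$ matrix as in Lemma 2.1, drawn once for the whole sample. For independent $x,g\sim N(0,I_D)$, put
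$$Z=(x,\,Bx+g)\in\mathbb R^{2D}\subset\mathbb R^d,\qquad W=ZZ^T\,\mathbf 1\{\|Z\|^2\le AD\}.$$
Here $A$ is a large absolute constant. With a small absolute constant $c_0\le1$, chosen after $A$, set
$$\tau=\frac{4\gamma}D,\qquad p=\frac{c_0\sigma^2}{D\tau^2}\le D,\qquad m=p\tau=\frac{c_0\sigma^2}{4\gamma}.$$
Let $N\in\{\lfloor p\rfloor,\lceil p\rceil\}$ be an independent variable with mean $p$. Then $\operatorname{Var}N\le p$ and $\mathbb EN(N-1)\le p^2$. Given $B$, let $Y$ be $\tau$ times the sum of $N$ independent copies of $W$. We always have $\|Y\|\le\lceil p\rceil\tau AD\le2Ar\gamma$, and we take $C_1=2A$.

Fix $B$ with $\|B\|\le9$. The covariance of $Z$ has norm at most $100$, so $\mathbb E\langle Z,v\rangle^4\le3\cdot10^4$ for unit vectors $v$. Also $W^2\preceq AD\,ZZ^T$. Hence
$$\|\mathbb EY^2\|\le\tau^2(100ADp+10^4p^2)\le(100A+10^4)c_0\sigma^2,$$
$$\operatorname{Var}\langle Yv,v\rangle\le3\cdot10^4p\tau^2\le12\cdot10^4c_0\sigma_*^2 .$$
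For small $c_0$, the law of $Y$ belongs to $\mathcal P$.

Markov's inequality gives $\Pr(\|Z\|^2>AD)\le200/A$. By Cauchy–Schwarz, $\|\mathbb EW-\mathbb EZZ^T\|\le1/32$ when $A$ is large. The $(2,1)$ block of $\mathbb EZZ^T$ is $B$. The same block of $\mathbb EY/m$ is therefore within $1/32$ of $B$.

**Step 2: accuracy forces correlation with $B$.** Suppose that $\eta_t(\widehat T)\le m/32$. Let $F=\Pi_{10}(\widehat T_{21}/m)$, where $\widehat T_{21}$ is the $(2,1)$ block of the estimator. From now on, expectations also average over $B$.

Since $e^{-t}+e^{-24}\le10^{-9}$, Lemma 2.1 gives $\mathbb E\|F-B\|^2\le1/64$. Moreover $\mathbb E\langle B,B\rangle=D$ and $\mathbb E\|B\|_1^2\le D^2$. Thus
$$\mathbb E\langle F,B\rangle\ge D-\mathbb E\|F-B\|\,\|B\|_1\ge7D/8 .$$

**Step 3: stability forbids it.** Let $(x_{ji},g_{ji})$, $i\le N_j$, be the vectors used in $Y_j$. Condition on all $N_j$ and all $x_{ji}$. The centered Gaussian matrix
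$$B-\frac1D\sum_{j,i}g_{ji}x_{ji}^T$$
is uncorrelated with every vector $Bx_{ji}+g_{ji}$. Indeed, the $(a,b)$ entries of both terms have covariance $(x_{ji})_b/D$ with the $a$-th coordinate of this vector, and covariance zero with its other coordinates. The matrix is therefore conditionally independent of the sample, and
$$\mathbb E\langle F,B\rangle=\frac1D\,\mathbb E\sum_{j,i}\langle F,g_{ji}x_{ji}^T\rangle.\tag{3.2}$$

Let $F^{ji}$ be the value of $F$ when $g_{ji}$ is replaced by $0$. Since $F^{ji}$ does not involve $g_{ji}$, it can be subtracted from $F$ in the corresponding term of (3.2). Only $Y_j$ has changed, so $\|F-F^{ji}\|\le2\gamma/(nm)$.

The matrix $g_{ji}x_{ji}^T$ has rank one, so its expected nuclear norm is $\mathbb E\|g_{ji}\|\|x_{ji}\|\le D$. The expected number of terms is $np$. Hence
$$\mathbb E\langle F,B\rangle\le\frac1D\cdot np\cdot\frac{2\gamma D}{nm}=\frac{2\gamma}\tau=\frac D2 .$$
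This contradicts Step 2, so $\eta_t(\widehat T)>m/32$. ∎

### 3.2. Bounds in terms of the local-shift sensitivity

We now allow the gross-error sensitivity to be infinite.

**Theorem 3.3.** Let $C\le t\le n$ and $\eta=\kappa\sigma_*\sqrt{t/n}$, where $\kappa\ge1$ and $\eta\le c\sigma$. Every estimator with $\eta_t(\widehat T)\le\eta$, on $\mathcal V$ or on $\mathcal P$, satisfies
$$\lambda(\widehat T)\ge\frac{c\,t}{n\log(2\kappa)}\Big(\frac\sigma\eta+\frac{\sigma\sigma_*}{\eta^2}\Big)\ge\frac{c}{\kappa^2\log(2\kappa)}\cdot\frac\sigma{\sigma_*}.$$

**Corollary 3.2.** Let $C\le t\le n$ and $\lambda\ge1$. If $\lambda(\widehat T)\le\lambda$, then on $\mathcal V$ and on $\mathcal P$,
$$\eta_t(\widehat T)\ge c\Big(\sqrt{\frac{\sigma\sigma_*\,t}{\lambda n\log r}}+\frac{\sigma t}{\lambda n\log r}\Big).$$

*Proof.* Put $\eta=\max(\eta_t(\widehat T),\sigma_*\sqrt{t/n})$. By (2.1), $\eta\le2\eta_t(\widehat T)$. The claim is immediate if $\eta>c\sigma\sqrt{t/n}$. Otherwise Theorem 3.3 applies with $\kappa\le\sqrt r$. ∎

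**Remark 2.** Up to a logarithm, an estimator with $\lambda=O(1)$ can at best replace $\sigma$ by $\sqrt{\sigma\sigma_*}$. When $t$ is proportional to $n$, it cannot improve on $\eta_M$ by more than a factor of order $\log r$. Section 4.3 shows sharpness for vectors in two regimes. We do not know whether $\sqrt{\sigma\sigma_*}$ is attainable with $\lambda=O(1)$ on all of $\mathcal P$ when $n\gg t$.

The idea of the proof is that an accurate estimator must follow the regular observations and ignore a small shifted group. It must then also ignore the noise carried by that group. This noise can be much larger than the shift, so a small shift of one observation switches off a large contribution.

*Proof of Theorem 3.3.* It is enough to treat $\mathcal V$. We work in $\mathbb R^D\subset\mathbb R^{d-1}$ and project the estimator onto this subspace.

**Step 1: the distributions.** Let $b=32$, and let $c_1\le1/4$ be a small absolute constant. Set
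$$p=\min\Big\{1,\Big(\frac{36b\eta}{\sigma_*}\Big)^2\Big\},\qquad\varepsilon=\frac{c_1t}{n\log(2\kappa)},\qquad s=\frac\sigma{4\sqrt p},$$
$$\beta=\frac{b\eta}p,\qquad\beta'=\frac{b\eta}\varepsilon,\qquad q=\Big(\frac{\sigma_*}{36\beta'}\Big)^2 .$$
Then $\varepsilon<t/n\le p$, and
$$\varepsilon/q=(36b)^2\kappa^2\log(2\kappa)/c_1>1.\tag{3.3}$$

Let $\zeta,\zeta',\xi_1,\dots,\xi_n$ be independent $N(0,I_D/D)$ vectors. Independently, draw i.i.d. labels $\omega_j\in\{0,1,2\}$, and put
$$X_j=\mathbf 1\{\omega_j\ge1\}(\beta\zeta+s\xi_j)+\mathbf 1\{\omega_j=2\}\beta'\zeta'.$$
Under $P$, the labels have probabilities $(1-p,\,p-q,\,q)$. Under $Q$, they have probabilities $(1-p,\,p-\varepsilon,\,\varepsilon)$.

Fix $\zeta,\zeta'$ of norm at most $9$. Under $P$, Minkowski's inequality gives, for unit vectors $v$,
$$(\mathbb E\|X_j\|^2)^{1/2}\le9\beta\sqrt p+s\sqrt p+9\beta'\sqrt q\le\sigma,$$
$$(\operatorname{Var}\langle X_j,v\rangle)^{1/2}\le9\beta\sqrt{p(1-p)}+s\sqrt{p/D}+9\beta'\sqrt q\le\sigma_* .$$
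Here we used $9\beta'\sqrt q=\sigma_*/4$ and $s\sqrt{p/D}\le\sigma_*/2$. Also, $9\beta\sqrt p$ equals $\sigma_*/4$ when $p<1$, and equals $9b\eta\le\sigma/4$ when $p=1$.

The law of $X_j$ under $P$ thus belongs to $\mathcal V$. Its mean is $\mu=b\eta\zeta+q\beta'\zeta'$, and
$$\|\mu-b\eta\zeta\|\le9q\beta'=\frac{\sigma_*^2\varepsilon}{144b\eta}\le\eta .$$

**Step 2: change of measure.** Keep $\zeta,\zeta'$ fixed. The divergence of the sample law under $Q$ from that under $P$ is at most $n\varepsilon\log(\varepsilon/q)$. By (3.3), this is at most $10^{-10}t$ for all $\kappa\ge1$, provided $c_1$ is small. For $t\ge C$, Fact 2.2 gives
$$Q(\|\widehat T-\mu\|>\eta)\le2\cdot10^{-10}.$$

From now on, expectations are taken under $Q$ and also average over $\zeta,\zeta'$. Put $F=\Pi_{10}(\widehat T/(b\eta))$. Lemma 2.1 with $D'=1$ yields $\mathbb E\|F-\zeta\|^2\le1/64$. Consequently
$$\mathbb E\langle F,\zeta\rangle\ge7/8,\qquad\mathbb E\langle F,\zeta'\rangle\le1/8.\tag{3.4}$$

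**Step 3: the influence of the two kinds of observations.** Given the labels, the centered Gaussian vectors
$$s\zeta-\beta\sum_{j:\,\omega_j\ge1}\xi_j\qquad\text{and}\qquad s\zeta'-\beta'\sum_{j:\,\omega_j=2}\xi_j$$
are uncorrelated with every $X_j$. They are therefore independent of the sample. Define
$$M_k=\sum_{j=1}^n\mathbb E\big[\langle F,\xi_j\rangle\mid\omega_j=k\big],\qquad k=1,2.$$
Taking inner products of the two vectors with $F$, we obtain
$$(p-\varepsilon)M_1+\varepsilon M_2=\frac s\beta\,\mathbb E\langle F,\zeta\rangle,\qquad\varepsilon M_2=\frac s{\beta'}\,\mathbb E\langle F,\zeta'\rangle .$$
Since $p\beta=\varepsilon\beta'=b\eta$, (3.4) gives
$$\Big(1-\frac\varepsilon p\Big)M_1+\frac\varepsilon pM_2\ge\frac{7s}{8b\eta},\qquad M_2\le\frac s{8b\eta}.$$
Hence $M_1-M_2\ge3s/(4b\eta)$.

**Step 4: comparison.** Changing $\omega_j$ from $1$ to $2$, with everything else fixed, moves $X_j$ by $\beta'\zeta'$. It thus moves $F$ by at most $\lambda(\widehat T)\beta'\|\zeta'\|/(nb\eta)$. As $\mathbb E\|\zeta'\|\|\xi_j\|\le1$, we get $M_1-M_2\le\lambda(\widehat T)\beta'/(b\eta)$. Therefore
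$$\lambda(\widehat T)\ge\frac{3s}{4\beta'}=\frac{3\varepsilon\sigma}{16b\eta}\max\Big\{1,\frac{\sigma_*}{36b\eta}\Big\},$$
which is the claim. ∎

## 4. Examples

### 4.1. Averages of an arbitrary influence function

One might hope to improve $\widehat T_\theta$ by replacing spectral truncation with another map. The next result shows that this gains at most a factor of order $\sqrt{\log r}$. It makes no assumption on sensitivity.

**Corollary 4.1.** Let $C\log r\le t\le n$, and let $\widehat T=\frac1n\sum_j\phi(Y_j)$ for an arbitrary Borel matrix-valued function $\phi$. Then, on $\mathcal P$,
$$\eta_t(\widehat T)\ge c\,\sigma\sqrt{\frac t{n\log r}} .$$

*Proof.* Let $\ell=\lfloor t/(C'\log r)\rfloor\ge1$, where $C'$ is a large absolute constant. Put
$$\gamma=\sigma\sqrt{n/\ell},\qquad\rho=C_1r\gamma,\qquad q=\frac{\sigma_*^2}{\rho^2}=\frac\ell{C_1^2r^3n}.$$
If $\|H\|\le\rho$, the law $(1-q)\delta_0+q\delta_H$ belongs to $\mathcal P$. Under this law, consider the event that $H$ appears exactly $\ell$ times and the event that it never appears. Each has probability at least
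$$(nq/\ell)^\ell e^{-2nq}\ge(e^2C_1^2r^3)^{-\ell}>e^{-t}.$$
The estimator is constant on each event, so it must be accurate on both. This gives $\|\phi(H)-\phi(0)\|\le2n\eta_t(\widehat T)/\ell$.

The gross-error sensitivity on the ball of radius $\rho$ is thus at most $4n\eta_t(\widehat T)/\ell$. If this exceeds $\gamma$, then $\eta_t(\widehat T)\ge\frac14\sigma\sqrt{\ell/n}$. Otherwise Theorem 3.1 gives $\eta_t(\widehat T)\ge c\sigma\sqrt{\ell/n}$. ∎

### 4.2. Covariance estimation under bounded kurtosis

**Corollary 4.2.** Consider centered vectors $X\in\mathbb R^d$, $d\ge2$, with $\|\mathbb EXX^T\|\le1$ and $\mathbb E\langle X,v\rangle^4\le32(\mathbb E\langle X,v\rangle^2)^2$ for all $v$. On this class, every estimator $\widehat\Sigma$ of $\mathbb EXX^T$ satisfies, for $t\ge24$,
$$\eta_t(\widehat\Sigma)\ge c\min\{1,\ d/\gamma(\widehat\Sigma)\}.$$

*Proof.* Follow the proof of Theorem 3.1 with $\sigma^2=d$, $\sigma_*=1$ and $\gamma=\max(d,\gamma(\widehat\Sigma))$. Then $p\le1/2$. If $N=1$, let $X=\sqrt\tau Z\,\mathbf 1\{\|Z\|^2\le AD\}$. If $N=0$, let $X$ be an independent $N(0,I_d/2)$ vector.

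For $\|B\|\le9$ and small $c_0$, the covariance of $X$ lies between $I/4$ and $I$. The fourth moments in unit directions are at most $2$. The law is therefore in the class. The added Gaussian vectors do not depend on $B$ and do not affect the $(2,1)$ block of the covariance. Steps 2 and 3 are unchanged. ∎

The rate $\sqrt{(d+t)/n}$ is attained in [1, 21]. Take $24\le t\le d$ and $n/d$ large. Corollary 4.2 shows that a single observation can move any estimator with this rate by a constant multiple of $\sqrt{d/n}$, which is the order of its entire error.

### 4.3. The mean of a random vector

**Proposition 4.1.** Let $1\le t\le cn$. The following hold on $\mathcal V$.

1. For $\tau\ge\sigma^2/\sigma_*$, the estimator $\frac1n\sum_j\Pi_\tau(X_j)$ of [9] has $\lambda\le1$, $\gamma\le2\tau$ and
$$\eta_t\le C\big(\sigma/\sqrt n+\sigma\sigma_*/\tau+\tau t/n\big).$$
2. There is an estimator with $\eta_t\le C(\sigma+\sigma_*\sqrt t)/\sqrt n$ and $\lambda\le C\sqrt t$.

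**Remark 3.**

1. By part 1, vectors admit error $C\sigma\sigma_*/\gamma$ when $\gamma\ge2\sigma^2/\sigma_*$ and $n$ is large. So Theorem 3.1 does not hold for vectors.
2. If $t\ge\max(C,\sqrt r)$ and $n\ge Cr^{3/2}t$, the choice $\tau=\sqrt{\sigma\sigma_*n/t}$ matches Corollary 3.2 at $\lambda=1$ up to $\sqrt{\log r}$.
3. Let $C\le t=r\le cn$. By part 2 and Theorem 3.3, the least local-shift sensitivity of an estimator with the sub-Gaussian rate is of order $\sqrt r$.

*Proof.* 1. Let $\mu=\mathbb EX$ and $w=\min(1,\tau/\|X\|)$. Then $\Pr(w<1)\le\sigma^2/\tau^2$, and
$$\Pi_\tau(X)-\mu=w(X-\mu)-(1-w)\mu .$$
By Cauchy–Schwarz, the bias is at most $\sigma\sigma_*/\tau+\sigma^3/\tau^2\le2\sigma\sigma_*/\tau$. The variance in each direction is at most $2\sigma_*^2+2\sigma^4/\tau^2\le4\sigma_*^2$.

By Bousquet's inequality [5, Theorem 12.5], with probability $1-e^{-t}$ the average is within $C(\sigma/\sqrt n+\sigma_*\sqrt{t/n}+\tau t/n)$ of its expectation. Finally, $\sigma_*\sqrt{t/n}\le\sigma\sigma_*/\tau+\tau t/n$.

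2. Form $k=\lceil Ct\rceil$ block means, and put $h=C(\sigma+\sigma_*\sqrt t)/\sqrt n$. Call $a$ a *center* of $z=(z_1,\dots,z_k)$ if, for every unit vector $v$, at least $0.6k$ indices satisfy $|\langle z_j-a,v\rangle|\le h$. By [15, Theorem 2 and Section 3], $\mu$ is a center of the block means with probability at least $1-e^{-t}$.

Let $\delta(z,z')^2=\frac1k\sum_j\|z_j-z'_j\|^2$, and let $a,a'$ be centers of $z,z'$. In the direction of $a-a'$, at least $0.2k$ indices are good for both. Hence
$$\|a-a'\|\le2h+\sqrt5\,\delta(z,z').$$

Among the points that have a center, take a maximal $h$-separated set, and assign a center to each of its points. This map is $5$-Lipschitz. By Kirszbraun's theorem it extends to all $z$ with the same constant. Comparing with a point of the separated set at distance at most $h$ shows that the extension is within $10h$ of any center of $z$. Moving one observation by $u$ moves $z$ by at most $2\sqrt k\,\|u\|/n$ in the metric $\delta$. Thus $\lambda\le10\sqrt k$. ∎

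## 5. From weak-variance bounds to stable estimators

We first need an estimator with weak-variance fluctuations, with no control on its sensitivity.

**Lemma 5.1.** There are absolute constants $c_2,C_2>0$ such that, whenever $\log d\le u\le c_2m$, some estimator based on $m$ observations satisfies, on $\mathcal P$,
$$\eta_u\le C_2\big(\sigma\sqrt{\log d/m}+\sigma_*\sqrt{u/m}\big).$$

The proof is in the appendix.

*Proof of Theorem 3.2.* Write $\mu=\mathbb EY$. Choose absolute constants in the following order:

- $c_3\le c_2$ with $C_2\sqrt{c_3}\le1/4$;
- $A_1\ge2$ with $C_2/\sqrt{A_1}\le1/4$ and $c_3A_1\ge36$;
- a sufficiently large $A_2\ge160A_1$.

Put
$$h=A_2\Big(\sigma_*\sqrt{\frac tn}+\sigma\sqrt{\frac{\log d}n}+\frac{\sigma^2\log d}\gamma\Big),\qquad h_i=4^{-i}\sigma .$$
Let $J\ge0$ be the first index with $h_J<4h$. For $1\le i\le J$ we have $h_i\ge h$, and we define
$$m_i=\Big\lceil\frac{A_1\sigma^2\log d}{h_i^2}\Big\rceil\le n,\qquad N_i=\Big\lfloor\frac n{m_i}\Big\rfloor,\qquad u_i=c_3m_i\min\Big\{1,\frac{h_i^2}{\sigma_*^2}\Big\}\ge36\log d .$$

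At stage $i$, form $N_i$ disjoint groups of size $m_i$ from the whole sample. Lemma 5.1 gives independent estimates $T_{i1},\dots,T_{iN_i}$. Each is within $h_i/2$ of $\mu$, except with probability $e^{-u_i}$. Define
$$S_0=0,\qquad S_i=S_{i-1}+\frac1{N_i}\sum_{g=1}^{N_i}\Pi_{5h_i}(T_{ig}-S_{i-1}),\qquad\widehat T=S_J .$$

*Accuracy.* The probability that more than $N_i/18$ estimates fail at stage $i$ is at most
$$2^{N_i}e^{-u_iN_i/18}\le e^{-u_iN_i/36}\le\exp\Big(-\frac{c_3}{72}\min\{n,\ 16^{J-i}A_2^2t\}\Big).$$
Since $4^J\le\sqrt n$ and $1\le t\le cn$, these probabilities sum to at most $e^{-t}$.

Outside these events, we show by induction that $\|S_i-\mu\|\le h_i$. For $i=0$ this is $\|\mu\|\le\sigma$. Suppose that $\|S_{i-1}-\mu\|\le4h_i$. The matrix $S_{i-1}+\Pi_{5h_i}(T_{ig}-S_{i-1})$ equals $T_{ig}$ for a successful group. For any group, it is within $9h_i$ of $\mu$. Hence $\|S_i-\mu\|\le h_i/2+9h_i/18=h_i$. In particular, $\eta_t(\widehat T)\le4h$.

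*Sensitivity.* Replacing one observation affects at most one group at each stage. Let $\Delta_i$ be the norm of the resulting change in $S_i$. Since $\Pi_R$ is $2$-Lipschitz,
$$\Delta_i\le3\Delta_{i-1}+\frac{10h_i}{N_i}\le3\Delta_{i-1}+\frac{40A_1\sigma^2\log d}{nh_i}.$$
If $J=0$, the estimator is constant. Otherwise
$$\Delta_J\le\frac{40A_1\sigma^2\log d}{nh_J}\sum_{l\ge0}\Big(\frac34\Big)^l\le\frac\gamma n .\qquad∎$$

## Appendix A. Proof of Lemma 5.1

Split the sample into three nearly equal parts, and let $k=\lceil600u\rceil$. We take $c_2$ small enough that all blocks below are nonempty.

**Centering.** By Fact 2.1, the first part gives a matrix $S$ with $\|S-\mu\|\le C\sigma\sqrt{u/m}$, except with probability $e^{-u}/3$. Condition on such an $S$.

Divide the second part into $k$ equal blocks. Let $Z_1,\dots,Z_k$ be the block means minus $S$, and let $P$ be their common law. Their mean is $\nu=\mu-S$, and
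$$\|\mathbb EZ_j^2\|\le v^2:=C\sigma^2k/m,\qquad\sup_{\|w\|=1}\operatorname{Var}\langle Z_jw,w\rangle\le v_*^2:=C\sigma_*^2k/m .$$

**A list of candidates.** Let $\theta=v^{-1}\sqrt{\log d/k}$. For each nonempty $I\subset\{1,\dots,k\}$, define
$$T_I=\frac1{|I|\theta}\sum_{j\in I}\psi(\theta Z_j).$$
Let $\mathcal B$ be the event that $\|T_I-\nu\|>h_0:=14v\sqrt{\log d/k}+2v_*$ for every $I$. We claim that $\Pr(\mathcal B)\le e^{-k/200}$, which is at most $e^{-u}/3$.

Suppose not, and let $Q$ be the law of $(Z_j)$ conditioned on $\mathcal B$. Then $\mathrm{KL}(Q\|P^{\otimes k})\le k/200$. Let $f_j$ be the density, with respect to $P$, of the conditional law of $Z_j$ given its predecessors under $Q$. Put $\rho_j=\int(1-f_j)_+\,dP$. The chain rule and Pinsker's inequality give $\mathbb E_Q\sum_j\rho_j\le k/20$.

Take independent uniform variables $U_j$ on $[0,1]$, and include them in the filtration. Set $a_j=\mathbf 1\{U_jf_j(Z_j)\le1\}$ and $I=\{j:a_j=1\}$. Under $Q$,
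$$\mathbb E_{j-1}[a_jg(Z_j)]=\int g\,\min(f_j,1)\,dP$$
for every $P$-integrable $g$. It follows that
$$\mathbb E_{j-1}a_j=1-\rho_j,\qquad\|\mathbb E_{j-1}(a_jZ_j)^2\|\le v^2,\qquad\|\mathbb E_{j-1}(a_jZ_j)-(1-\rho_j)\nu\|\le v_* .$$
The last bound is Cauchy–Schwarz applied to $\langle(Z_j-\nu)w,w\rangle$ for unit vectors $w$.

Consider the three inequalities
$$\Big\|\sum_{j\in I}\frac{\psi(\theta Z_j)}\theta-\sum_{j=1}^k\mathbb E_{j-1}(a_jZ_j)\Big\|\le5v\sqrt{k\log d},\qquad\Big||I|-\sum_{j=1}^k(1-\rho_j)\Big|\le\sqrt k,\qquad|I|\ge\frac k2 .$$
The first fails with probability at most $1/4$, by Fact 2.1 applied to $a_jZ_j$. The second fails with probability at most $1/4$, by Chebyshev's inequality. The third fails with probability at most $1/10$, by Markov's inequality.

So all three hold with positive probability. Since $\|\nu\|\le v$, together they imply $\|T_I-\nu\|\le h_0$. This contradicts $Q(\mathcal B)=1$ and proves the claim.

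**Selection.** For each pair $I,I'$, choose a unit vector $w$ with
$$|\langle(T_I-T_{I'})w,w\rangle|=\|T_I-T_{I'}\|.$$
There are at most $4^k$ such vectors. Use the third part of the sample to compute a median-of-means estimate $\widehat m(w)$ of each $\langle\mu w,w\rangle$, at confidence level $1-e^{-2k}$. Except with probability $4^ke^{-2k}\le e^{-u}/3$, all these estimates have error at most $h_1=C\sigma_*\sqrt{k/m}$.

Output a candidate $S+T_I$ that minimizes $\max_w|\langle(S+T_I)w,w\rangle-\widehat m(w)|$. Outside the exceptional events, some candidate is within $h_0$ of $\mu$, and its score is at most $h_0+h_1$. The selected candidate is therefore within $2(h_0+h_1)$ of it. With probability at least $1-e^{-u}$, the error is at most
$$3h_0+2h_1\le C_2\big(\sigma\sqrt{\log d/m}+\sigma_*\sqrt{u/m}\big).\qquad∎$$
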